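# The Critical Growth of Regressors in Distributed System Identification with Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ binary sensors with tunable thresholds estimates the coefficient $\theta^*\in\mathbb R^l$, $l\ge2$, of a linear stochastic system. We determine how fast the regressors may grow when their accumulated energy in each fixed direction increases at least linearly in the time $k$. The critical growth is $\sqrt k\cdot4^{\sqrt{\log_2k/(l-1)}}$. We construct regressors of this size, up to a logarithmic factor, for which every algorithm is inconsistent at almost every $\theta^*$, even without noise. For every smaller constant in the exponent we give a strongly consistent distributed algorithm. It needs bounded communication delays, messages of unrestricted size, and iid noise that is independent of the local regressors and has median zero and a continuous density positive at zero. If each threshold may depend on local bits only, $l-1$ is replaced by $N(l-1)$.

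## 1. Introduction

A binary sensor reports only whether an output lies below a threshold. Such sensors are cheap, and identification from their readings has been studied extensively since [2]. When the thresholds can be tuned online, one might expect binary sensors to identify whatever exact sensors can, only more slowly.

Fu, Chen and Zhao [1] proved that a distributed sign algorithm with tunable thresholds is strongly consistent over time-varying networks. Their regressors are stationary, mixing and bounded, and they ask whether boundedness can be relaxed. Here we find how far any algorithm can relax it, once stationarity is replaced by the excitation that it provides.

Boundedness is a common assumption in this area. It is imposed in [3], where consistency is proved under non-persistent excitation, and in [4], where the Cramér–Rao bound is attained without a prior bound on the parameter. Networks with fixed thresholds and non-persistent excitation are treated in [5]. Another line of work takes the regressors to be iid [6], [7], which allows Gaussian ones. With exact outputs and deterministic regressors, least squares needs no growth restriction at all [8]. Contextual search [9], [10] also uses adaptive comparisons along given directions, but it bounds prediction errors for bounded directions and does not require recovery of the parameter. We know of no earlier result that gives a critical growth for binary sensors with tunable thresholds.

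Suppose that the energy in each fixed direction grows at least linearly and that
$$\|\phi_{i,k}\|\le\sqrt k\;2^{(\gamma+o(1))\sqrt{\log_2k}}.$$
First, for $\gamma=2/\sqrt{l-1}$ we construct regressors that defeat every algorithm, centralized or not. Second, for $\gamma<2/\sqrt{l-1}$ we give an algorithm that is strongly consistent under the noise and connectivity assumptions of [1]. In particular, growth $O(k^a)$ guarantees identifiability exactly when $a\le1/2$. Third, if the agents share their bits for estimation but not for tuning thresholds, the critical value is $2/\sqrt{N(l-1)}$. Finally, if the smallest eigenvalue of the information matrix is required to grow linearly, the critical value lies between $2/\sqrt{l-1}$ and $\sqrt8$. All of these results are proved for excitation of any polynomial order.

Several tools are borrowed. The obstruction resembles the data-rate limits of control [11], and the example cycles through coordinates as does the lower bound in [9]. The algorithm uses Horstein's posterior bisection [12], whose network versions include [15], together with a volume argument for search with lies [13]. It also uses a clipped form of the mass-preserving update of [10], and a determinant argument familiar from least squares [14].

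Section 2 gives the model and the algorithm, and Section 3 the assumptions. Section 4 proves consistency below the critical growth, and Section 5 gives the example. Section 6 concludes. The Appendix states the standard results that we use.

**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $\log$, $\ln$ | Logarithms to the bases $2$ and $e$ |
| $B_w$ | Closed Euclidean ball of radius $w$ about $0$ in $\mathbb R^l$ |
| $\mathbb I_{[\cdot]}$ | Indicator function |
| $\chi(x)$ | $\max\{-1,\min\{1,x\}\}$ |
| $h(x)$ | $-x\log x-(1-x)\log(1-x)$ |
| $\mathbf e_r$ | The $r$-th coordinate vector |

## 2. Problem Formulation and Identification Algorithm

Agents $1,\dots,N$ communicate over a sequence of digraphs $\mathcal G(k)$. At time $k\ge1$, agent $i$ sees its regressor $\phi_{i,k}\in\mathbb R^l$ and chooses a threshold $c_{i,k}$. It then receives the bit $z_{i,k+1}$, where
$$y_{i,k+1}=\phi_{i,k}^T\theta^*+d_{i,k+1},\qquad z_{i,k+1}=\mathbb I_{[y_{i,k+1}<c_{i,k}]}.\tag{1}$$
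Throughout, $l\ge2$. We call the pair $(i,k)$ a *measurement*.

An *algorithm* is a collection of measurable rules by which each agent chooses its thresholds, messages and estimates $\theta_{i,k}$ from the data that it holds. Messages may have any size. The agents may share a random seed that is independent of the regressors and the noise. An algorithm is *locally tuned* if $c_{i,k}$ does not depend on the bits of the other agents.

Our algorithm has two parameters, $\alpha>0$ and $\eta\in(0,1/4)$. Its seed is a vector $\zeta$ uniform on $[0,1]^l$. Put $\vartheta=\theta^*+\zeta$. An agent chooses a *level* $b$ and uses the threshold $c=b-\phi^T\zeta$. With indices omitted, this gives
$$z=\mathbb I_{[\phi^T\vartheta+d<b]}.$$
The *record* of the measurement is $(i,k,\phi,b,z)$. At every step, each agent passes all the records that it holds to its neighbors. A point $\theta$ *contradicts* a record if $z=1$ and $\phi^T\theta>b$, or if $z=0$ and $\phi^T\theta<b$.

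For $q\ge1$, put
$$w=w_q=2^{2^q},\qquad n=17Nl^2w,\qquad\kappa=2^{1/(2l)}-1.$$
*Stage* $q$ consists of the times $k$ with $2^w<k^\alpha\le2^{w^2}$. These stages are consecutive. Before the first one, take $b=0$. Steps 1–3 start afresh in each stage. For $\phi\ne0$ we write $u=\phi/\|\phi\|$.

**Step 1 (selection).** Each agent keeps its own matrix $Q$, initially the identity. It *selects* its current measurement if
$$\|\phi\|\ge8^n\quad\text{and}\quad u^TQ^{-1}u\ge2^{-8w}.\tag{2}$$
In that case it replaces $Q$ by $Q+\kappa uu^T/(u^TQ^{-1}u)$. All other measurements are called *ordinary*.

**Step 2 (selected measurements).** The agent consults the selected records of the current stage that it holds. It forms the probability density on $B_w$ proportional to
$$\big(\eta/(1-\eta)\big)^{\#\{\text{consulted records contradicted by }\theta\}}.\tag{3}$$
It takes $b$ to be the median of $\phi^T\theta$ under this density.

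**Step 3 (ordinary measurements).** Each agent keeps its own probability vector $\pi$, initially uniform, on the grid $\Gamma=B_w\cap2^{-(1+1/\alpha)w^2}\mathbb Z^l$. It takes the smallest $b$ such that $\sum_{g\in\Gamma}\pi(g)\chi(\phi^Tg-b)=0$. After receiving $z$, it updates
$$\pi(g)\leftarrow\pi(g)\Big(1+\frac{1-2z}{w}\chi(\phi^Tg-b)\Big).\tag{4}$$
Such a $b$ exists by continuity, and its choice ensures that (4) preserves the total mass.

**Step 4 (estimation).** Let $A_q$ be the compact set of all $\theta\in B_w$ that contradict at most $\eta n$ selected records of stage $q$ and satisfy
$$\sum_{\text{ordinary records of stage }q}\chi(\phi^T\theta-b)^2\le w^4.\tag{5}$$
Suppose that $q$ is the last stage up to which agent $i$ holds all records. The agent finds the smallest $r\le q$ with $A_r\cap\dots\cap A_q\ne\emptyset$. Its estimate $\theta_{i,k}$ is the lexicographically smallest point of this intersection, minus $\zeta$. If no such $q$ or $r$ exists, the estimate is $0$.

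In the *local variant*, Step 2 consults only the agent's own records. This variant is locally tuned.

**Remark 1.** No agent needs to know the noise distribution, the graphs, a bound on $\theta^*$, or the current regressors of other agents. The algorithm serves to establish identifiability. It uses far more memory and communication than the recursion of [1].

## 3. Assumptions on the System and the Network

Put $R_k=\sum_{t\le k}\sum_{i=1}^N\phi_{i,t}\phi_{i,t}^T$. For constants $\alpha>0$ and $\gamma\ge0$, we use the following conditions.

- **H1)** Almost surely, $\liminf_{k\to\infty}k^{-\alpha}v^TR_kv>0$ for every $v\ne0$.
- **H2)** Almost surely, for every $\gamma'>\gamma$ and all large $k$,
$$\max_i\|\phi_{i,k}\|\le k^{\alpha/2}\,2^{\gamma'\sqrt{\alpha\log k}}.$$
- **H3)** For each $i$, the sequence $\{d_{i,k}\}$ is iid and independent of the sequence $\{\phi_{i,k}\}$. Its distribution function $F_i$ satisfies $F_i(0)=1/2$ and has a continuous density that is positive at $0$.
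- **H4)** The graphs are deterministic. There is an integer $D$ such that data held by any agent at any time $k$ can be relayed to all agents by time $k+D$.

**Remark 2.** Conditions C1)–C4) of [1] imply H1)–H4) with $\alpha=1$ and $\gamma=0$. Indeed, H1) follows from the ergodic theorem, H3) is C3), and H4) holds with $D=(N-1)B$, where $B$ is the intercommunication bound of [1]. Condition H1) is cooperative, since no single agent has to satisfy it. It is implied by
$$\liminf_{k\to\infty}k^{-\alpha}\lambda_{\min}(R_k)>0.\tag{6}$$
For bounded regressors and $\alpha=1$ the two conditions are equivalent, because $\{R_k/k\}$ is then relatively compact.

Call a family of selected measurements of one stage *sequential* if it can be ordered so that each member is consulted in Step 2 of the next. The selected measurements of one agent always form such a family.

Fix $\delta\in(0,1]$, to be chosen below. A unit vector $v$ is *resolved* in a stage if, for some integer $s\in[0,5w]$, there is a sequential family $\mathcal J$ with
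$$|\mathcal J|\ge(l-1)s+\delta w,\qquad|u_j^Tv|\ge2^{-s}\quad\text{for all }j\in\mathcal J.\tag{7}$$
We first record two properties of Step 1.

**Lemma 1.** For all large $w$, whatever the regressors, the following hold.

i) Each agent selects at most $n/N$ measurements in the stage.

ii) Let $v$ be a unit vector. If an ordinary measurement of the stage has $\|\phi\|\ge8^n$ and $|u^Tv|\ge2^{-2w}$, then $v$ is resolved.

*Proof.* Each selection multiplies $\det Q$ by $1+\kappa$ and increases $\|Q\|$ by at most $2^{8w}$. After $m$ selections we therefore have $2^{m/(2l)}\le(1+m2^{8w})^l$, so
$$m\le16l^2w+2l^2\log(1+m).$$
For large $w$ this fails at $m=17l^2w$, which proves i).

For ii), let $Q$ be the matrix in use at that ordinary measurement. The Cauchy–Schwarz inequality gives
$$(u^Tv)^2\le(u^TQ^{-1}u)(v^TQv).$$
The second test in (2) failed, so $v^TQv>2^{4w}$.

By the same inequality, each update multiplies $v^TQv$ by at most $1+\kappa$. An update whose direction has $|u^Tv|<2^{-5w}$ adds at most $2^{-2w}$ to $v^TQv$, which is always at least $1$. If the agent has made $m$ updates with $|u^Tv|\ge2^{-5w}$, it follows that
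$$2^{4w}<2^{m/(2l)}(1+2^{-2w})^n\le2^{m/(2l)+1}.$$
Hence $m>8lw-2l\ge5(l-1)w+\delta w$, and (7) holds with $s=5w$. $\square$

## 4. Strong Consistency below the Critical Growth

**Theorem 1.** Let $l\ge2$ and assume H1)–H4).

i) If $\gamma<2/\sqrt{l-1}$, there is an $\eta$, depending only on $l,N,\gamma$, such that for every $\theta^*\in\mathbb R^l$ the algorithm of Section 2 satisfies
$$\lim_{k\to\infty}\theta_{i,k}=\theta^*\quad\text{a.s.},\qquad i=1,\dots,N.$$

ii) If $\gamma<2/\sqrt{N(l-1)}$, the same holds for the local variant.

We prove both parts together. Put $M=1$ in case i) and $M=N$ in case ii). Set
$$\beta=\frac1{M(l-1)},\qquad\varepsilon=\frac{2\sqrt\beta-\gamma}{2},\qquad\gamma'=2\sqrt\beta-\varepsilon,\qquad\delta=\frac{e^{-9/\varepsilon}}{36N}.\tag{8}$$
Then $\gamma<\gamma'<2$. Choose $\eta\in(0,1/4)$ so small that
$$68Nl^2h(2\eta)\le\delta.\tag{9}$$
The proof rests on three lemmas.

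- Lemma 2 shows that $\vartheta$ satisfies (5). Any competing point in $A_q$ must then differ from $\vartheta$ in a direction that is rarely excited.
- Lemma 3 shows that a rarely excited direction is resolved. This is where the critical constant enters.
- Lemma 4 shows that the selected records exclude competitors in resolved directions.

**Lemma 2.** Almost surely, $\theta=\vartheta$ satisfies (5) in all sufficiently late stages.

*Proof.* Fix an agent $i$ and consider its ordinary measurements in one stage. Put
$$\xi_k=\chi(\phi_{i,k}^T\vartheta-b_{i,k}),\qquad\sigma_k=1-2z_{i,k+1},\qquad Z=\prod_k(1+\sigma_k\xi_k/w).$$
There are at most $K=2^{w^2/\alpha}$ factors. Let $g$ be a point of $\Gamma$ nearest to $\vartheta$. By H2), in all late stages,
$$|\phi_{i,k}^T(g-\vartheta)|\le\sqrt l\,\|\phi_{i,k}\|\,2^{-w^2}/K\le1/K.$$
Each factor of $Z$ is therefore at most $1+1/K$ times the factor applied to $\pi(g)$ in (4). Since $\pi(g)$ starts at $1/|\Gamma|$ and never exceeds $1$,
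$$\ln Z\le1+\ln|\Gamma|=O(w^2).\tag{10}$$

By H3), there is $\mu>0$ such that $(1-2F_i(-x))\chi(x)\ge\mu\chi(x)^2$ for all real $x$. Let $\mathcal F_k$ be generated by $\zeta$, all the regressors of agent $i$, and $\{d_{i,t}:t\le k\}$. Steps 1 and 3 use only the agent's own regressors and ordinary bits. Thus $\xi_k$ is $\mathcal F_k$-measurable and $\mathbb E[\sigma_k\xi_k\mid\mathcal F_k]\ge\mu\xi_k^2$.

We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. For $w\ge4/\mu$, this gives
$$\mathbb E\big[(1+\sigma_k\xi_k/w)^{-1}\mid\mathcal F_k\big]\le\exp\big(-\mu\xi_k^2/(2w)\big).$$
Hence $Z^{-1}\exp\big(\frac\mu{2w}\sum_k\xi_k^2\big)$ has mean at most $1$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $e^w$ in all late stages. Together with (10), this yields $\sum_k\xi_k^2=O(w^3)$. Summing over the agents proves the lemma. $\square$

**Lemma 3.** Fix a regressor path satisfying H1) and H2), and a unit vector $v$. In every sufficiently late stage, $v$ is resolved provided that
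$$\sum_{\text{measurements of the stage}}\chi(\phi^Tv)^2\le w^7.\tag{11}$$

*Proof.* Suppose that (11) holds and that $v$ is not resolved. All estimates below are for large $w$.

*Finding strong measurements.* Let $w^{3/2}\le L\le w^2$ and $k=\lfloor2^{L/\alpha}\rfloor$. By H1), $v^TR_kv\ge c2^L$, where $c>0$ does not depend on $w$ or $L$. By H2), the times before the stage contribute $2^{O(w)}$ to $v^TR_kv$. By (11), the terms of the stage with $|\phi^Tv|\le1$ contribute at most $w^7$, and there are at most $w^7$ other terms. So some measurement of the stage, made by time $k$, has
$$(\phi^Tv)^2\ge2^L/w^8.$$
This measurement has $\|\phi\|\ge8^n$. By H2), it also has $(u^Tv)^2\ge w^{-8}2^{-2\gamma'w}\ge2^{-4w}$. Lemma 1 ii) shows that it is selected.

Arrange all selected measurements by time, and split them into groups wherever two consecutive times differ by more than $D$. Each group spans at most $nD$ time steps. In each group, keep one measurement with the largest $|\phi^Tv|$. The kept measurements form at most $M$ sequential families: one in case i), by H4), and one per agent in case ii).

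Since $2^{L/\alpha}+nD\le2^{(L+1)/\alpha}$, for each $L\in[w^{3/2},w^2]$ there is a kept measurement with
$$\log(\phi^Tv)^2\ge L-8\log w,\qquad\log\|\phi\|^2\le L+2\gamma'\sqrt L+5.\tag{12}$$

*A recursion for the excitation level.* Put $L_0=w^{3/2}$. As long as $L_j\le w^2$, choose a kept measurement satisfying (12) with $L=L_j$, and define from it
$$s_j=-\log|u^Tv|,\qquad L_{j+1}=\log(\phi^Tv)^2+8\log w+1.$$
Then
$$L_j+1\le L_{j+1}\le L_j+2\gamma'\sqrt{L_j}-2s_j+9\log w.\tag{13}$$
It follows that the chosen measurements are distinct, that $0\le s_j\le2w$, and that there is a first index $J$ with $L_J>w^2$.

Suppose that $m$ of the chosen measurements have $s_j\le s$, where $0\le s\le2w$. Since $v$ is not resolved,
$$m<M\big((l-1)(s+1)+\delta w\big).$$
So the $m$-th smallest of $s_0,\dots,s_{j-1}$ exceeds $\beta(m-N\delta w)-1$. With $j_0=\lceil2N\delta w\rceil$, summing these bounds gives
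$$\sum_{m=0}^{j-1}(2s_m-9\log w)\ge2\beta\sum_{m=0}^{j-1}(m-j_0),\qquad j\le J.$$
By (13), we may therefore define $Y_j>0$ for $0\le j\le J$ by
$$Y_j^2=L_0+\sum_{m=0}^{j-1}\big(2\gamma'\sqrt{L_m}-2\beta(m-j_0)\big),$$
and we have $Y_j^2\ge L_j$. Consequently,
$$Y_{j+1}^2\le Y_j^2+2\gamma'Y_j-2\beta(j-j_0),\qquad j<J.\tag{14}$$

*The recursion cannot reach $w^2$.* We have $Y_0\le3j_0$, $\gamma'<2$ and $\beta\le1$. Induction in (14) gives
$$Y_j\le3(j+j_0).\tag{15}$$
Now let $j<J$ and $t=j-j_0>0$. We use (14), the inequality $Y_{j+1}\le(Y_{j+1}^2+Y_j^2)/(2Y_j)$, and the inequality $\beta t/Y_j+Y_j/t\ge2\sqrt\beta$. They give
$$Y_{j+1}\le Y_j+\gamma'-\frac{\beta t}{Y_j}\le\frac{t+1}{t}Y_j-\varepsilon.$$
Thus $\rho_t=Y_{j_0+t}/t$ satisfies $\rho_{t+1}\le\rho_t-\varepsilon/(t+1)$. If $J\ge2j_0$, then $\rho_{j_0}\le9$ by (15), and so
$$0<\rho_{J-j_0}\le9-\varepsilon\ln\frac{J-j_0+1}{j_0+1}.$$
Hence $J+j_0\le4j_0e^{9/\varepsilon}$. This bound also holds if $J<2j_0$. Finally, (15), (8) and $j_0\le3N\delta w$ give
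$$w<Y_J\le12j_0e^{9/\varepsilon}\le36N\delta we^{9/\varepsilon}=w,$$
a contradiction. $\square$

For the next lemma, fix the regressors of a stage. They determine the selected measurements, which we number $1,\dots,n'$ in order of time, with $n'\le n$. Each possible string $z\in\{0,1\}^{n'}$ of selected bits determines the levels $b_j(z)$. Let $\nu(\theta,z)$ be the number of the resulting records that $\theta$ contradicts.

**Lemma 4.** For all large $w$, whatever the regressors, there is a set $E\subset B_w$ of volume at most $2^{-\delta w/4}$ such that the following hold for every $\theta\in B_w\setminus E$ and every string $z$.

i) $|\phi_j^T\theta-b_j(z)|\ge2^n$ for all $j$.

ii) If $\nu(\theta,z)\le\eta n$, then $\nu(\theta+\tau v,z)>\eta n$ for every resolved unit vector $v$ and every $\tau\ge1/w$.

*Proof.* By (2), assertion i) fails only on at most $n2^n$ slabs, each of half-width at most $4^{-n}$. Their total volume in $B_w$ is at most
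$$2n2^{-n}(2w)^{l-1}.\tag{16}$$
We put these slabs into $E$.

*An auxiliary model.* Let $\mathbb P_0$ be the law under which $\theta$ is uniform on $B_w$ and the bits $\mathbb I_{[\phi_j^T\theta<b_j]}$ are flipped independently with probability $\eta$. Let $I_j$ be the set of measurements consulted at measurement $j$. Agents forward everything that they hold, so $m\in I_j$ implies $I_m\subset I_j$. This also holds in the local variant. Hence (3) is the conditional density of $\theta$ under $\mathbb P_0$, given the bits in $I_j$. Because $b_j$ is a median, $z_j$ is a fair bit given those bits.

Fix a point $g$ and a sequential family $\mathcal J$. Say that $g$ *mispredicts* $j$ if $z_j\ne\mathbb I_{[\phi_j^Tg<b_j(z)]}$. Along $\mathcal J$ the consulted sets are nested, and each contains the earlier members of $\mathcal J$. The mispredictions in $\mathcal J$ are therefore independent events of probability $1/2$ under $\mathbb P_0$. By A2) of the Appendix,
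$$\mathbb P_0(g\text{ mispredicts at most }2\eta n\text{ members of }\mathcal J)\le2^{-|\mathcal J|+nh(2\eta)}.\tag{17}$$

*A small family of test points.* Call two unit vectors equivalent if they satisfy the same inequalities among
$$|u_j^Tv|\ge2^{-a},\qquad j=1,\dots,n',\quad a=0,1,\dots,5w.$$
By A1), there are $w^{O(1)}$ classes. If one vector of a class satisfies (7), then all of them do, with the same $s$ and $\mathcal J$.

For each resolved class, fix such $s$ and $\mathcal J$, and a representative $v_0$. Every $v$ in the class satisfies
$$|u_j^Tv|\ge2^{-s},\qquad|u_j^Tv_0|\le2|u_j^Tv|,\qquad j\in\mathcal J.\tag{18}$$
Take a rectangular lattice with spacing $1/(8w)$ along $v_0$ and spacing $2^{-s}/(8lw)$ along $l-1$ orthogonal axes. Let $\Lambda$ be its set of points in $B_{w+2}$. Then $|\Lambda|\le w^{O(1)}2^{(l-1)s}$.

Call a string $z$ *exceptional* if, for some resolved class, some $g\in\Lambda$ mispredicts at most $2\eta n$ members of $\mathcal J$. By (7) and (17),
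$$\mathbb P_0(z\text{ is exceptional})\le w^{O(1)}2^{-\delta w+nh(2\eta)}.$$
Add to $E$ every $\theta\in B_w$ outside the slabs such that $\nu(\theta,z)\le\eta n$ for some exceptional $z$. Given such a $\theta$, that string has $\mathbb P_0$-probability at least
$$\eta^{\eta n}(1-\eta)^{(1-\eta)n}=2^{-nh(\eta)}.$$
By Markov's inequality and (9), the added volume is at most
$$w^{O(1)}2^{-\delta w+2nh(2\eta)}\le w^{O(1)}2^{-\delta w/2}.$$
Together with (16), this proves the bound on the volume of $E$.

*Proof of ii).* Suppose that $\theta\in B_w$ and $\theta'=\theta+\tau v$ each contradict at most $\eta n$ records of $z$, where $v$ is resolved and $\tau\ge1/w$. In the lattice of the class of $v$, let $g\in\Lambda$ be nearest to $x=\theta+v/(2w)$. By (18), for $j\in\mathcal J$,
$$|u_j^T(g-x)|\le\frac{|u_j^Tv_0|+2^{-s}}{16w}\le\frac{3|u_j^Tv|}{16w}.$$
So $\phi_j^Tg$ lies strictly between $\phi_j^T\theta$ and $\phi_j^T\theta'$. Whenever $g$ mispredicts $j\in\mathcal J$, at least one of $\theta,\theta'$ therefore contradicts record $j$. Thus $z$ is exceptional and $\theta\in E$. $\square$

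***Proof of Theorem 1.*** Let $E_q$ be the set of points of $B_{w_q}$ at which a conclusion of Lemma 4 fails in stage $q$. It is determined by the regressors. The vector $\vartheta$ is independent of them and uniform on a unit cube, so $\mathbb P(\vartheta\in E_q)\le2^{-\delta w_q/4}$ for large $q$. Almost surely, then, $\vartheta\in B_{w_q}\setminus E_q$ for all large $q$.

In such a stage, Lemma 4 i) shows that $\vartheta$ can contradict a selected record only if its noise has $|d|\ge2^n$. Agent $i$ selects at most $n/N$ measurements, using only its own regressors. By H3), the probability that more than $\eta n/N$ of them have such noise is at most
$$2^{n/N}\,\mathbb P(|d_{i,1}|\ge2^n)^{\eta n/N}.$$
This is at most $2^{-w}$ for large $w$. By the Borel–Cantelli lemma and Lemma 2, almost surely $\vartheta\in A_q$ for all large $q$.

Fix a sample path on which these statements, H1) and H2) hold. Let $\theta'=\vartheta+\tau v$ with $\tau>0$ and $\|v\|=1$. Suppose that $\theta'\in A_q$ in a late stage, so that $\tau\ge1/w$. Both $\vartheta$ and $\theta'$ satisfy (5), and $|\chi|$ is subadditive. Summing over the whole stage, we obtain
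$$\sum\chi(\phi^Tv)^2\le w^2\sum\chi(\tau\phi^Tv)^2\le w^2(4w^4+n)\le w^7.$$
By Lemma 3, $v$ is resolved. Lemma 4 ii) then gives $\theta'\notin A_q$, a contradiction. Hence each $\theta'\ne\vartheta$ belongs to only finitely many $A_q$.

Let $r^*$ be the smallest index such that $\vartheta\in A_q$ for all $q\ge r^*$. For $r<r^*$, the set $\bigcap_{q\ge r}A_q$ is empty. By compactness, Step 4 therefore eventually uses $r=r^*$. The compact sets $A_{r^*}\cap\dots\cap A_q$ decrease to $\{\vartheta\}$, so their diameters tend to zero. By H4), every agent eventually holds the records of each stage. Thus $\theta_{i,k}\to\vartheta-\zeta=\theta^*$. $\square$

## 5. An Example at the Critical Growth

Neither constant in Theorem 1 can be improved, and identification already fails at equality.

**Theorem 2.** Let $l\ge2$, $N\ge1$ and $\alpha>0$.

i) There are deterministic regressors satisfying H1) and H2) with $\gamma=2/\sqrt{l-1}$ that have the following property. For every graph sequence, every noise law and every algorithm, and for Lebesgue almost every $\theta^*$, each agent has
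$$\mathbb P(\theta_{i,k}\to\theta^*)=0,$$
and $\theta_{i,k}$ does not converge to $\theta^*$ in probability either. This includes zero noise. It also includes a fusion center that knows all regressors in advance, sees every bit at once and sets all thresholds.

ii) For locally tuned algorithms, the same conclusion holds with $\gamma=2/\sqrt{N(l-1)}$.

iii) With $\gamma=\sqrt8$, the regressors in i) can be chosen to satisfy (6).

The regressors will be rare, large pulses. Roughly speaking, $m$ bits locate the first $l-1$ coordinates of $\theta^*$ to precision $2^{-m/(l-1)}$ at best. The remaining uncertainty hides the last coordinate if the pulse gives that coordinate a still smaller relative weight.

Put $p=l-1$, and let $r(m)\in\{1,\dots,p\}$ be congruent to $m$ modulo $p$. For $m\ge1$, define
$$x_m=\mathbf e_{r(m)}+\sum_{r=1}^p(m+1)^{-r-1}\mathbf e_r+(-1)^mm^{-2}2^{-m/p}\,\mathbf e_l.\tag{19}$$
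Write $x_{m,r}$ for the $r$-th entry of $x_m$. All entries are nonzero.

**Lemma 5.** Let $z_m(\theta)=\mathbb I_{[x_m^T\theta<b_m]}$, where each $b_m$ is an arbitrary function of $z_1,\dots,z_{m-1}$. Let $C$ be a bounded open cube. For almost every line parallel to $\mathbf e_l$, the infinite sequence $(z_m(\theta))_{m\ge1}$ takes only finitely many values as $\theta$ ranges over the part of the line in $C$.

*Proof.* Start with the single cell $C$. On each cell of generation $m-1$, the first $m-1$ bits are constant, so the $m$-th question determines one hyperplane. The nonempty open parts on its two sides are the cells of generation $m$. All cells are convex. Call the intersection of a cell with its hyperplane a *cut*. Let $S_m$ be the total $(l-1)$-dimensional area of the cuts at step $m$, divided by $\|x_m\|$.

Let $P_{m,r}$ be the integral, over lines parallel to $\mathbf e_r$, of the number of cells of generation $m$ that the line meets. This number increases by one for each cut that the line meets. Projection along $\mathbf e_r$ multiplies the area of a cut by $|x_{m,r}|/\|x_m\|$. Also, a line meets at most one new cut in each old cell. Hence
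$$P_{m,r}=P_{m-1,r}+|x_{m,r}|S_m,\qquad|x_{m,r}|S_m\le P_{m-1,r}.\tag{20}$$
Since $x_{m,r(m)}\ge1$, we have $S_m\le P_{m-1,r(m)}$. Therefore
$$P_{m,r(m)}\le2P_{m-1,r(m)},\qquad P_{m,r}\le P_{m-1,r}+m^{-2}P_{m-1,r(m)}\quad(r\le p,\ r\ne r(m)).$$

Let $n_{m,r}$ be the number of $j\le m$ with $r(j)=r$, and put $T_m=\max_{r\le p}2^{-n_{m,r}}P_{m,r}$. The cyclic order ensures that $n_{m-1,r(m)}\le n_{m-1,r}$ for every $r\le p$. Thus $T_m\le(1+m^{-2})T_{m-1}$. So $T_m$ is bounded and $S_m=O(2^{m/p})$.

Taking $r=l$ in (20), we obtain
$$\sup_mP_{m,l}=P_{0,l}+\sum_{m\ge1}m^{-2}2^{-m/p}S_m<\infty.$$
By monotone convergence, almost every line parallel to $\mathbf e_l$ meets only finitely many cuts in all. The cut points divide its intersection with $C$ into finitely many intervals, and the whole bit sequence is constant on each of them. $\square$

***Proof of Theorem 2.*** Put $M=1$ for i) and $M=N$ for ii), and let $\beta=1/(Mp)$. Define the pulse times
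$$t_j=\lceil2^{\beta j^2/\alpha}\rceil+j,\qquad j\ge1.$$
At time $t_j$, the agent $i\in\{1,\dots,M\}$ congruent to $j$ modulo $M$ receives the regressor
$$\phi_{i,t_j}=t_{j+1}^{\alpha/2}\,\frac{x_m}{|x_{m,l}|},\qquad m=\lceil j/M\rceil.\tag{21}$$
All other regressors are zero.

*Growth.* We have $\alpha\log t_j=\beta j^2+o(1)$ and $m/p=\beta j+O(1)$. Since $\|x_m\|$ is bounded,
$$\log\big(\|\phi_{i,t_j}\|/t_j^{\alpha/2}\big)\le2\beta j+2\log j+O(1).$$
It follows that
$$\|\phi_{i,k}\|=O\big(k^{\alpha/2}\,2^{2\sqrt\beta\sqrt{\alpha\log k}}\log k\big).$$
So H2) holds with $\gamma=2\sqrt\beta$.

*Excitation.* Fix $v\ne0$. We claim that $|x_m^Tv|\ge c|x_{m,l}|$ for some $c>0$ and all large $m$. This is immediate if $v$ is a multiple of $\mathbf e_l$. Otherwise, on each residue class of $m$ modulo $p$, the quantity
$$v_{r(m)}+\sum_{r\le p}v_r(m+1)^{-r-1}$$
is a nonzero polynomial in $1/(m+1)$. Its absolute value is eventually at least a positive multiple of $m^{-p-1}$, while $x_{m,l}$ decays exponentially. This proves the claim.

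For large $j$ and $t_j\le k<t_{j+1}$, (21) now gives $v^TR_kv\ge c^2t_{j+1}^\alpha\ge c^2k^\alpha$. So H1) holds.

*Inconsistency.* Let $\omega$ collect the seed and all the noise. Its law does not depend on the parameter. Fix $\omega$, and regard the run of the algorithm as a function of the parameter $\theta$.

A bit with zero regressor is determined by its threshold and $\omega$. Hence all thresholds and estimates are functions of the earlier pulse bits. A pulse $ax_m$ with threshold $c$ and noise $d$ returns $\mathbb I_{[x_m^T\theta<(c-d)/a]}$. In case i), Lemma 5 applies directly. In case ii), it applies to each agent separately, because that agent's thresholds depend only on its own bits. In both cases, on almost every line parallel to $\mathbf e_l$, the entire sequence of estimates takes finitely many values within $C$.

Fix an agent $i$ and deterministic times $k_1<k_2<\cdots$. On such a line, the relation $\lim_s\theta_{i,k_s}(\theta,\omega)=\theta$ holds for only finitely many $\theta\in C$. Exhausting $\mathbb R^l$ by cubes and applying Fubini's theorem, we conclude that
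$$\{(\theta,\omega):\theta_{i,k_s}(\theta,\omega)\to\theta\}\quad\text{has product measure zero.}\tag{22}$$
Taking $k_s=s$ proves that convergence has probability zero for almost every parameter.

Suppose that convergence in probability held on a bounded parameter set $\Theta$ of positive measure. Then $\theta_{i,k}-\theta$ would tend to zero in measure on the product of $\Theta$ with the sample space. Some deterministic subsequence would converge almost everywhere, contrary to (22). This proves i) and ii).

*The eigenvalue condition.* For iii), use the two-dimensional vectors (19), with $p=1$, in the first two coordinates. Put
$$t_j=\lceil2^{j^2/(2\alpha)}\rceil+j,\qquad a_j=(j+1)^22^jt_{j+2}^{\alpha/2},\qquad\phi_{1,t_j}=a_jx_j.$$
If $l>2$, let $\phi_{1,k}=k^{(\alpha-1)/2}\mathbf e_r$ at the remaining times, with $r$ cycling through $3,\dots,l$. All other regressors are zero.

We have $\log(a_j/t_j^{\alpha/2})=2j+O(\log j)$ and $\alpha\log t_j=j^2/2+o(1)$. So H2) holds with $\gamma=\sqrt8$.

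The alternating signs give $|\det(x_{j-1},x_j)|\ge j^{-2}2^{-j}$, and $\|x_j\|^2\le2$. Hence
$$\lambda_{\min}(x_{j-1}x_{j-1}^T+x_jx_j^T)\ge j^{-4}4^{-j-1}.$$
For $j\ge2$ and $t_j\le k<t_{j+1}$, the upper $2\times2$ block of $R_k$ therefore has smallest eigenvalue at least
$$a_{j-1}^2j^{-4}4^{-j-1}=t_{j+1}^\alpha/16\ge k^\alpha/16.$$
The rest of $R_k$ is diagonal, with entries of order $k^\alpha$. Thus (6) holds.

Finally, fix $\theta_3,\dots,\theta_l$ together with $\omega$. The bits at the remaining times are then functions of the earlier pulse bits. The inconsistency argument above applies in the first two coordinates. $\square$

**Remark 3.** The failure is caused by the binary sensors. The continuous functions $v\mapsto v^TR_kv$ increase to infinity on the compact unit sphere, so $\lambda_{\min}(R_k)\to\infty$ in all three examples. If the noise variables are iid with mean zero and finite variance, least squares applied to the exact outputs is strongly consistent by A3).

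## 6. Concluding Remarks

Under H1), H3) and H4), and for $l\ge2$, the growth condition H2) guarantees identifiability by binary sensors exactly when $\gamma<2/\sqrt{l-1}$. This value is the same for every number of agents and every network with bounded delays. If the thresholds are tuned from local bits only, it is divided by exactly $\sqrt N$.

Three questions are left open. Under the stronger excitation condition (6), we have located the critical value only within $[2/\sqrt{l-1},\sqrt8]$. Condition H3) excludes regressors generated by feedback. We also do not know whether a recursion with a state of fixed dimension, such as that of [1], can reach the critical growth.

## Appendix

The following standard results are used above.

- **A1)** For fixed $l$, any $m$ affine functions on $\mathbb R^l$ have $O(m^l)$ distinct sign patterns, with signs in $\{-,0,+\}$ [16, Chapter 6].
- **A2)** For $0<x\le1/2$, we have $\sum_{j\le xn}\binom nj\le2^{nh(x)}$.
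- **A3)** In a linear regression with deterministic regressors and iid errors of mean zero and finite variance, least squares is strongly consistent if the smallest eigenvalue of the information matrix tends to infinity [8].
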